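# Learning Bayesian Networks with Cops, Robbers and Hidden Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

When some variables of a Bayesian network are hidden, constraint-based methods learn a maximal ancestral graph over the $n$ observed variables. We present an algorithm, based on a pursuit game, that places no limit on the number of bidirected (confounding) edges of this graph. If every node has at most $d$ parents, it learns the Markov equivalence class with $O(n^{2d+2})$ conditional independence tests, and this exponent is optimal. For skeletons of any fixed treewidth at least two, the optimal number of tests is $n^{\Theta(\mu)}$, where every node has at most $\mu$ parents or at most $\mu$ spouses. In contrast to the fully observed case, no fixed-parameter bound is possible, even in terms of degree and treewidth together. For generic Gaussian models, tests on $2d+2$ variables suffice, although conditional independence tests need conditioning sets of linear size.

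**Keywords:** Bayesian networks; Hidden variables; Ancestral graphs; Constraint-based methods; Treewidth.

## 1. Introduction

The structure of a Bayesian network is a directed acyclic graph (DAG) that encodes conditional independencies. A constraint-based algorithm reconstructs the structure by testing these independencies. Such an algorithm is judged by how many tests it makes and how large they are.

Talvitie and Parviainen (2020) asked which structural properties keep these quantities small. By simulating a cops-and-a-robber game, they learned networks of treewidth $k$ with $O(n^{k+3})$ tests whose conditioning sets have size at most $k+1$. Their result assumes that every variable is observed.

In applications, some variables are usually hidden. The independencies among the observed variables are then described by a *maximal ancestral graph (MAG)*, in which bidirected edges represent hidden confounders. The ends of a bidirected edge are called *spouses*. The moral graph of a MAG can be complete even when the MAG is a path, so the original game has no separators to work with. Moreover, conditioning on a wrong node can ruin an otherwise correct conditioning set.

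In this paper, we study which structural properties make learning tractable in this setting. Our main result (Theorems 8 and 11) is that bounding the number of parents is enough. A MAG with at most $d$ parents per node can be learned with $O(n^{2d+2})$ tests, however dense its bidirected part is, and $\Omega(n^{2d+2})$ tests are necessary.

We also examine the role of treewidth. Low treewidth of the data-generating network does not help: with treewidth three and two hidden variables, exponentially many tests are needed (Theorem 12). Low treewidth of the skeleton of the MAG does help, and then only nodes with both many parents and many spouses are an obstacle (Theorems 10 and 11). However, the exponent must grow with the degree even at constant treewidth (Theorem 13). Finally, large conditioning sets are unavoidable (Theorem 14), but in Gaussian models they can be replaced by small tests of a different kind (Theorem 16).

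In our game, the robber tries to travel between two given nodes, and the cops are safe only on ancestors of these nodes. A few cops are placed by exhaustive search. Any two occupied nodes that are known to be separable then call more cops to their separator. We show that cops who start on the parents always win, even though they may need a linear number of reinforcements.

### 1.1 Related Work

The FCI algorithm (Spirtes et al., 1999; Zhang, 2008) learns the equivalence class of a MAG, but it may use exponentially many tests. RFCI (Colombo et al., 2012) is faster but may leave extra edges. Chen et al. (2023) allow high degrees under the assumption that small local separators suffice.

The closest earlier work is FCI+ (Claassen et al., 2013), which uses $O(n^{2\Delta+4})$ tests when the *total* degree is at most $\Delta$. Our reinforcement rule is their *hierarchy* of separating sets. They start it from all ancestors of the pair that are adjacent to the pair, and there can be linearly many of those even when $d=2$. Our contribution to this step is that the parents suffice (Lemma 5), together with the sharpening that gives the optimal exponent (Lemma 6). L-MARVEL (Akbari et al., 2021) is exponential in the size of a bidirected component together with its parents.

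Without hidden variables, $O(n^2+nd^22^d)$ tests suffice (Mokhtarian et al., 2021). Franquesa Monés et al. (2026) give upper and lower bounds in terms of the undirected cliques of the equivalence class. Korhonen et al. (2024) study the number and size of tests for Markov networks.

## 2. Preliminaries

This section fixes the notation and collects basic facts.

### 2.1 Ancestral Graphs

We consider graphs on a node set $N$, with $n=|N|$ and at most one edge between two nodes. An edge is directed ($x\to y$), bidirected ($x\leftrightarrow y$) or undirected ($x-y$), so each of its ends is a tail or an arrowhead. Undirected edges represent selection bias. The *skeleton* is obtained by ignoring the types of the edges.

We call $x$ a *parent* of $y$ if $x\to y$ or $x-y$. Note that undirected neighbors count as parents in this paper. The parent set of $y$ is $\mathrm{pa}(y)$. The set $\mathrm{An}(X)$ of *ancestors* of $X$ is the smallest superset of $X$ that contains the parents of its members. If $x\in\mathrm{An}(y)$, then $y$ is a *descendant* of $x$. A graph is *ancestral* (Richardson and Spirtes, 2002) if

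- **(A1)** whenever the edge between $x$ and $y$ has an arrowhead at $x$, we have $x\notin\mathrm{An}(y)$, and
- **(A2)** there is no arrowhead at an end node of an undirected edge.

By (A1), an ancestor of $y$ that is adjacent to $y$ is a parent of $y$.

An occurrence of an inner node on a walk is a *collider* if both edges next to it have an arrowhead at it, and a *non-collider* otherwise. By (A2), following the tails shows that a walk without colliders consists of ancestors of its two ends.

Let $Z\subseteq N\setminus\{x,y\}$. A walk between $x$ and $y$ is *open given $Z$* if it lies in $\mathrm{An}(\{x,y\}\cup Z)$ and none of its non-colliders is in $Z$. If there is no open walk, then $Z$ *separates* $x$ and $y$. This is the moralization form of m-separation (Richardson and Spirtes, 2002, Theorem 3.18), and for DAGs it is d-separation. An open walk can always be shortened so that it visits $x$ and $y$ only at its ends.

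An ancestral graph is *maximal* if every non-adjacent pair has a separator. Thus a MAG has the following property.

- **(M)** If a walk between distinct nodes $x$ and $y$ lies in $\mathrm{An}(x,y)$ and has no non-colliders, then $x$ and $y$ are adjacent.

The d-separations among the observed nodes of any DAG with hidden and selection variables are exactly the separations of some MAG (Richardson and Spirtes, 2002).

**Definition 1 (Faithful oracle)** *An independence oracle is faithful to a MAG $M$ if* INDTEST$(x,Z,y)$ *returns true exactly when $Z$ separates $x$ and $y$ in $M$.*

We assume such an oracle in Sections 3 and 4. MAGs with the same separations are *Markov equivalent*, and an equivalence class is represented by a *partial ancestral graph (PAG)*. Given the skeleton and one separator for each non-adjacent pair, the orientation rules of Zhang (2008) produce the PAG without further tests. Our task is therefore to find the skeleton and the separators.

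We use the standard notion of treewidth. A graph of treewidth $k$ contains neither a clique on $k+2$ nodes nor the complete bipartite graph $K_{k+1,k+1}$. The treewidth of a Bayesian network is that of its moral graph.

### 2.2 Separators

The first lemma is well known (Spirtes et al., 1999). We prove it in the form that we need.

**Lemma 2** *If $Z$ separates $x$ and $y$, and no set $Z\setminus\{z\}$ with $z\in Z$ does, then $Z\subseteq\mathrm{An}(x,y)$.*

**Proof** Otherwise, choose $z\in Z\setminus\mathrm{An}(x,y)$ such that $\mathrm{An}(z)$ is maximal under inclusion. Some walk is open given $Z\setminus\{z\}$. It is not open given $Z$, so it has $z$ as a non-collider. Follow the walk from $z$ along an edge with a tail at $z$. Since $z\notin\mathrm{An}(x,y)$, after zero or more undirected edges we traverse a directed edge into a node $c$.

Now $z\in\mathrm{An}(c)$, and $c\notin\mathrm{An}(z)$ by (A1). As $c\notin\mathrm{An}(x,y)$, it is an ancestor of some $z'\in Z\setminus\mathrm{An}(x,y)$. Then $\mathrm{An}(z')\supsetneq\mathrm{An}(z)$, a contradiction. ■

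**Lemma 3** *Let $u$ and $v$ be non-adjacent nodes of an ancestral graph, and let $\mathrm{pa}(u)\cup\mathrm{pa}(v)\subseteq Z\subseteq\mathrm{An}(u,v)\setminus\{u,v\}$. Suppose that a walk $u,c_1,\dots,c_m,v$ with all $c_i\notin\{u,v\}$ is open given $Z$. Then*

$$c_1\in\mathrm{An}(v)\setminus\mathrm{An}(u)\quad\text{and}\quad c_m\in\mathrm{An}(u)\setminus\mathrm{An}(v).$$

*Furthermore, neither of $u$ and $v$ is an ancestor of the other, and the first and last edges are bidirected.*

**Proof** The walk lies in $\mathrm{An}(u,v)$. If $c_1$ were a parent of $u$, it would be a non-collider in $Z$. Hence $c_1\notin\mathrm{An}(u)$, and so $c_1\in\mathrm{An}(v)$. The claim on $c_m$ is symmetric. If $u\in\mathrm{An}(v)$, then $c_m\in\mathrm{An}(v)$, which is false. In particular, $u$ is not a parent of $c_1$, and so $u\leftrightarrow c_1$. The same argument applies to $v$. ■

Taking $Z=\mathrm{An}(u,v)\setminus\{u,v\}$ gives a test for maximality. If an ancestral graph is not maximal, then it contains a path $u\leftrightarrow c_1\leftrightarrow\dots\leftrightarrow c_m\leftrightarrow v$ within $\mathrm{An}(u,v)$ such that $m\ge2$, $c_1\in\mathrm{An}(v)$ and $c_m\in\mathrm{An}(u)$. We call such a path an *obstruction*.

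## 3. Algorithm

Section 3.1 analyzes the game for one pair of nodes. Section 3.2 turns it into an algorithm for MAGs with few parents, and Section 3.3 extends the algorithm to skeletons of low treewidth.

### 3.1 The Game

Fix non-adjacent nodes $u$ and $v$ of a MAG $M$, and write $P=\mathrm{pa}(u)$ and $Q=\mathrm{pa}(v)$. The cops occupy a set $W$ containing $u$ and $v$. The robber wins if some walk from $u$ to $v$ is open given $W\setminus\{u,v\}$. The next definition describes the position after all reinforcements have arrived.

**Definition 4** *A set $W$ with $\{u,v\}\subseteq W\subseteq\mathrm{An}(u,v)$ is closed if every non-adjacent pair in $W$, other than $\{u,v\}$, is separated by a subset of $W$.*

**Lemma 5** *If $W$ is closed and contains $P\cup Q$, then $W\setminus\{u,v\}$ separates $u$ and $v$.*

**Proof** Suppose that there is an open walk $u,c_1,\dots,c_m,v$ as in Lemma 3. We first move its colliders into $W$.

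Let $c\notin W$ be a collider, or the first or the last inner node. There is an arrowhead at $c$, so by (A2) there is a directed path from $c$ to $\{u,v\}$. Its first node in $W$ is neither $u$ nor $v$, because $P\cup Q\subseteq W$. At each such occurrence of $c$, insert a detour to this node and back.

On the resulting walk, the colliders are exactly the inner nodes that belong to $W$. Denote them in order by $w_1,\dots,w_r$, and put $w_0=u$ and $w_{r+1}=v$. Since $c_1\in\mathrm{An}(w_1)$ and $c_m\in\mathrm{An}(w_r)$, we have $w_1\notin\mathrm{An}(u)$ and $w_r\notin\mathrm{An}(v)$.

Call positions $i<j$ *linked* if $w_l\in\mathrm{An}(w_i,w_j)$ for all $i<l<j$. In this case, the part of the walk between them lies in $\mathrm{An}(w_i,w_j)$ and has no non-collider in $W$. Thus no subset of $W$ separates $w_i$ and $w_j$. As $W$ is closed, they are equal, adjacent, or the pair $\{u,v\}$.

Choose a shortest subsequence $u=y_0,y_1,\dots,y_s,y_{s+1}=v$ of $w_0,\dots,w_{r+1}$ such that $s\geq1$, consecutive positions are linked, $y_1\notin\mathrm{An}(u)$ and $y_s\notin\mathrm{An}(v)$. The full sequence satisfies these conditions. We have $s\ge2$, because $y_1\in\mathrm{An}(u,v)$.

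No $y_j$ with $1\le j\le s$ is an ancestor of $y_{j-1}$ or $y_{j+1}$, because otherwise we could delete it. Indeed, its two neighbors would be linked. If $j=1$, then $y_1\in\mathrm{An}(y_2)$, and so $y_2\notin\mathrm{An}(u)$. The case $j=s$ is symmetric. Moreover, $u\notin\mathrm{An}(y_1)$, since $y_1\in\mathrm{An}(v)$ and $u\notin\mathrm{An}(v)$. Likewise, $v\notin\mathrm{An}(y_s)$.

Consecutive nodes of the subsequence are therefore distinct and adjacent, and neither is a parent of the other. We obtain a walk $u\leftrightarrow y_1\leftrightarrow\dots\leftrightarrow y_s\leftrightarrow v$ in $\mathrm{An}(u,v)$, which contradicts (M). ■

If reinforcements are needed at all, then one of the initial cops can be spared.

**Lemma 6** *Let $|P|,|Q|\le d$, and suppose that $P\cup Q$ does not separate $u$ and $v$. Then there is a set $T\subseteq\mathrm{An}(u,v)\setminus\{u,v\}$ with $|T|<2d$ such that every closed set containing $T$ contains $P\cup Q$.*

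**Proof** We may assume that $|P\cup Q|=2d$, so that $P$ and $Q$ are disjoint. For $p\in P$ put $\bar p=u$, and for $p\in Q$ put $\bar p=v$. Let $R=\mathrm{An}(u,v)\setminus\{u,v\}$.

Say that $x\in R$ *calls* $p\in P\cup Q$ if every closed set containing $x$ contains $p$. If some $x$ calls two distinct nodes $p$ and $p'$, we can take $T=((P\cup Q)\setminus\{p,p'\})\cup\{x\}$. Assume for a contradiction that no node does.

We use the following observation. If a walk $x,\dots,p,\bar p$ has no colliders, and its nodes before $p$ are in $R$ and not adjacent to $\bar p$, then $x$ calls $p$. Indeed, suppose that a closed set contains $x$ but not $p$. Then its last node on the walk before $p$ cannot be separated from $\bar p$ within the set.

Starting from $x\in R$, move from parent to child towards $\{u,v\}$, and let $p$ be the first node of $P\cup Q$ that is met. The earlier nodes are ancestors but not parents of $\bar p$, so they are not adjacent to it. Thus $x$ calls $p$. By our assumption, $p$ does not depend on the route, and we denote it by $f(x)$. In particular, if $x\in R\setminus(P\cup Q)$ is a parent of $y\in R$, then $f(x)=f(y)$.

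Take a walk $u,c_1,\dots,c_m,v$ that is open given $P\cup Q$. By Lemma 3, $f(c_1)\in Q$ and $f(c_m)\in P$. Hence there are consecutive inner nodes $x,y$ with $f(x)\in Q$ and $f(y)\in P$. A tail on the edge between them would be at a non-collider, which is outside $P\cup Q$, and would imply $f(x)=f(y)$. Thus $x\leftrightarrow y$.

If $x$ were not adjacent to $u$, the walk $x,y,\dots,f(y),u$ would show that $x$ calls $f(y)$ in addition to $f(x)$. So $x$ is adjacent to $u$. Since $f(x)\in Q$, we have $x\notin P$, and this edge has an arrowhead at $x$. By symmetry, $y$ and $v$ are joined by an edge with an arrowhead at $y$. The walk $u,x,y,v$ contradicts (M). ■

### 3.2 Learning with Few Parents

Algorithm 1 records a separator $S(x,y)$ for each pair that it manages to separate. A record is never changed, and all calls to INDTEST are memoized. By Lemma 2, we have $S(x,y)\subseteq\mathrm{An}(x,y)$, and therefore CLOSURE$(X)\subseteq\mathrm{An}(X)$.

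**Algorithm 1**

```
function TRY(u, v, Z)
    if {u,v} is unrecorded and INDTEST(u, Z, v)
        while INDTEST(u, Z \ {z}, v) for some z in Z
            Z ← Z \ {z}
        record S(u,v) ← Z

▷ Call in the reinforcements
function CLOSURE(X)
    while some recorded pair {x,y} ⊆ X has S(x,y) ⊈ X
        X ← X ∪ S(x,y)
    return X

function LEARN(d)
    for all pairs {u,v} and all T ⊆ N \ {u,v} with |T| ≤ 2d
        TRY(u, v, T)
    repeat
        for all pairs {u,v} and all T ⊆ N \ {u,v} with |T| < 2d
            TRY(u, v, CLOSURE(T ∪ {u,v}) \ {u,v})
    until a whole pass records no new pair
    return the unrecorded pairs as the skeleton, and the records S
```

**Lemma 7** *Among the unrecorded non-adjacent pairs, let $\{u,v\}$ have an inclusion-minimal set $\mathrm{An}(u,v)$. If $\mathrm{pa}(u)\cup\mathrm{pa}(v)$ does not separate $u$ and $v$, then* CLOSURE$(X)$ *is closed whenever $\{u,v\}\subseteq X\subseteq\mathrm{An}(u,v)$.*

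**Proof** By Lemma 3, $u\notin\mathrm{An}(v)$ and there is an arrowhead at $u$. By (A2) and (A1), $u$ is not an ancestor of any of its parents. Hence $u$ is not an ancestor of any other node of $\mathrm{An}(u,v)$, and the same holds for $v$. Every other pair in $\mathrm{An}(u,v)$ thus has a strictly smaller set of ancestors. If such a pair is non-adjacent, it is recorded. If it also lies in the closure, then so does its separator. ■

Suppose that every node has at most $d$ parents, where $d\geq1$. Adjacent pairs are never recorded. Assume that some non-adjacent pair is unrecorded at the end, and choose $\{u,v\}$ as in Lemma 7. The first loop has tried $\mathrm{pa}(u)\cup\mathrm{pa}(v)$, so this set is not a separator. Let $T$ be given by Lemma 6. In the last pass, the closure of $T\cup\{u,v\}$ was closed by Lemma 7, and so it contained both parent sets. By Lemma 5, the pair was then recorded, a contradiction.

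The first loop tries $O(n^{2d+2})$ sets. The second loop considers $O(n^{2d+1})$ triples $(u,v,T)$. The closure for a fixed triple only grows, so the triple gives rise to at most $n$ distinct sets. Shrinking takes $O(n^2)$ tests per recorded pair, and $O(n^4)$ in total. There are at most $n^2$ passes, and a closure takes $O(n^3)$ time. We have proved the following.

**Theorem 8** *Let $d\ge1$. If every node of a MAG has at most $d$ parents, then its skeleton and a separator for every non-adjacent pair can be found with $O(n^{2d+2})$ tests in $O(n^{2d+6})$ time. These determine the PAG.*

### 3.3 Learning with Low Treewidth

We now allow nodes with many parents. Assume that $M$ has no undirected edges, that its skeleton has treewidth at most $k$, and that every node has at most $\mu$ parents *or* at most $\mu$ spouses. Here $k,\mu\geq1$.

We maintain a list of candidate parent sets for each node. Initially, it contains all sets of at most $\max(k,\mu)$ other nodes. The algorithm proceeds in rounds of two phases.

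In the first phase, we go through all pairs $u,v$ and all candidates $P$ for $u$ and $Q$ for $v$. We call TRY on $X\setminus\{u,v\}$ and on CLOSURE$(X)\setminus\{u,v\}$, where $X=P\cup Q\cup\{u,v\}$. We repeat this until nothing new is recorded.

Let $U$ be the set of nodes all of whose ancestors have their true parent sets listed. By Lemmas 5 and 7, the first phase records every non-adjacent pair within $U$. Call a node outside $U$ a *frontier node* if all its parents are in $U$. The parent set of a frontier node is not listed, so the node has at least $k+1$ parents and at most $\mu$ spouses. Every node outside $U$ is a descendant of a frontier node.

The second phase finds the parent sets of the frontier nodes, without knowing $U$. A *filter* for a node $s$ is a set that contains no descendant of $s$, but contains every node of $U$ that is not a descendant of $s$.

**Lemma 9** *In $n^{O(k)}$ time and with $O(n^3)$ tests, one can construct a family of $O(n^{2k+1})$ sets that includes a filter for every node.*

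**Proof** We use the following fact twice. If $a$ and $c$ lie in a closure, and some directed path from $a$ to $c$ has no inner node in that closure, then $\{a,c\}$ is unrecorded.

*Filters for $s\notin U$.* For all sets $A$ and $C$ with $|A|=k+1$ and $|C|\le k$, include the set $F(A,C)$ defined as follows. A node $x$ belongs to it if every node of CLOSURE$(A\cup\{x\})$ outside $A\cup C$ forms a recorded pair with some node of $A$.

Let $h$ be a frontier node in $\mathrm{An}(s)$. Let $A$ consist of $k+1$ parents of $h$, and let $C$ be the set of their common neighbors in $U$. The treewidth bound gives $|C|\le k$. If $x\in U$, the closure lies in $U$, where all non-adjacent pairs are recorded. Hence $x\in F(A,C)$.

If $x$ is a descendant of $h$, let $c$ be a topologically first descendant of $h$ in the closure. Then $c\notin U$, and so $c\notin A\cup C$. By the fact above, $\{a,c\}$ is unrecorded for all $a\in A$. Hence $x\notin F(A,C)$, and $F(A,C)$ is a filter for $s$.

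*Filters for $s\in U$.* For each node $s$, let $K(s)$ be the union of the recorded pairs $\{x,y\}\not\ni s$ that are not separated by $S(x,y)\cup\{s\}$. Adding an ancestor of $x$ or $y$ to a separator keeps it a separator, so $K(s)$ contains no descendant of $s$. This test is standard (Claassen and Heskes, 2011).

For all $s$ and all $C$ with $|C|\le k$, include the set $F'(s,C)$ defined as follows. A node $x\ne s$ belongs to it if every node $c\ne s$ of CLOSURE$(\{x,s\})$ for which $\{c,s\}$ is unrecorded lies in $K(s)\cup C$.

Let $s\in U$, and let $C$ consist of the parents and spouses of $s$ that are in $U\setminus K(s)$. Two non-adjacent parents or spouses of $s$ in $U$ both belong to $K(s)$, because $s$ is a collider between them. Thus $C\cup\{s\}$ is a clique, and $|C|\le k$.

If $x\in U$ is not a descendant of $s$, then the closure lies in $U$ and contains no child of $s$. Every node of it that is unrecorded with $s$ is therefore a parent or a spouse of $s$, and $x\in F'(s,C)$. If $x$ is a proper descendant of $s$, take a topologically first proper descendant $c$ of $s$ in the closure. Then $\{c,s\}$ is unrecorded and $c\notin K(s)\cup C$, so $x\notin F'(s,C)$. ■

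In the second phase, we consider each node $v$ and each intersection $Z\not\ni v$ of at most $\mu+1$ sets of this family. We add to the list of $v$ the set

$$\{x\in Z:\ Z\setminus\{x\}\text{ does not separate }x\text{ and }v\}.$$

Let $v$ be a frontier node, and let $Z$ be the intersection of filters for $v$ and for its spouses. By (A1), $Z$ contains $\mathrm{pa}(v)$, and $\mathrm{An}(Z\cup\{v\})$ contains no child or spouse of $v$. A walk from $v$ within this set must therefore begin with a parent of $v$. Consequently, the added set is exactly $\mathrm{pa}(v)$.

Thus $U$ grows in every round until it equals $N$, and $n+1$ rounds suffice. The lists have size $n^{O(k\mu)}$, which gives the following result.

**Theorem 10** *Let $M$ be a MAG without undirected edges whose skeleton has treewidth at most $k$. If every node has at most $\mu$ parents or at most $\mu$ spouses, then the skeleton and the separators, which determine the PAG, can be found with $n^{O(k\mu)}$ tests and time.*

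## 4. Lower Bounds

The bounds in this section hold for adaptive randomized algorithms that output the correct skeleton with probability at least $2/3$. Conditioning sets of any size are allowed, except in Theorem 14. We use the usual indistinguishability argument: if two models have different skeletons and differ in only one test, then on either model the algorithm makes that test with probability at least $1/3$.

### 4.1 Number of Independence Tests

**Theorem 11** *For each fixed $d\geq1$, learning MAGs with at most $d$ parents per node requires $\Omega(n^{2d+2})$ tests. For every $d$, at least $\frac13\binom{n-2}{2d}$ tests are required even if the skeleton has treewidth two.*

**Proof** Partition $N$ into $K$ and $I$. Let $M_0$ have a bidirected edge between every pair of nodes that is not contained in $I$. Choose $u,v\in K$ and disjoint sets $P,Q\subseteq I$ of size $d$. Obtain $M_1$ from $M_0$ by deleting $u\leftrightarrow v$, replacing $p\leftrightarrow u$ by $p\to u$ for $p\in P$, and replacing $q\leftrightarrow v$ by $q\to v$ for $q\in Q$. Both graphs are ancestral.

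In both graphs, two nodes of $I$ are separated by $Z$ exactly when $Z\cap K=\emptyset$. In $M_1$, the two-edge paths force a separator of $u$ and $v$ to contain $P\cup Q$ and no other node. Conversely, $P\cup Q$ is a separator. So both graphs are maximal, and they differ only in the test $(u,P\cup Q,v)$.

The expected number of tests on $M_0$ is therefore at least $\frac13\binom{|K|}{2}\binom{|I|}{2d}$. Take $|K|=\lfloor n/2\rfloor$ for the first claim and $|K|=2$ for the second. ■

Thus Theorem 8 is tight for each fixed $d$. For each fixed $k\ge2$, the optimal exponent in Theorem 10 is $\Theta(\mu)$.

The structural assumptions in these theorems concern the MAG. The next result shows that they cannot be replaced by low treewidth of the data-generating network.

**Theorem 12** *Learning the MAG of a Bayesian network of treewidth at most three, with $n$ observed and two hidden nodes, requires $\frac13\binom n2 2^{n-2}$ tests.*

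**Proof** If every observed node is a child of both hidden nodes $h_1$ and $h_2$, then all tests return false. It suffices to construct, for each test $(u,Z,v)$, a network in which only this test returns true.

Let $Z=\{z_1,\dots,z_m\}$. If $m\geq1$, add the path $z_1\to\dots\to z_m$ and the edges $z_m\to u$ and $z_m\to v$. Make $h_1$ a parent of $u$ and of the $z_i$ with odd $i$. Make $h_2$ a parent of $v$ and of the $z_i$ with even $i$. All remaining observed nodes are children of both. Deleting $h_1$ and $h_2$ from the moral graph leaves a forest, so the treewidth is at most three.

A remaining node shares a hidden parent with every other observed node. For $i<m$, the node $z_i$ is adjacent to both hidden nodes in the moral graph of $\mathrm{An}(z_{i+1})$, so it cannot be separated from any of its descendants. Hence $\{u,v\}$ is the only pair that can be separable.

Conditioning on a remaining node joins $h_1$ and $h_2$. Omitting a node $z_i$ leaves the path $u,h_1,z_i,h_2,v$ or $u,z_m,v$ in the moral graph of $\mathrm{An}(u,v)$. Deleting exactly $Z$ from this moral graph leaves the components $\{u,h_1\}$ and $\{v,h_2\}$. So $Z$ is the only separator. ■

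For fully observed networks, the number of tests is bounded by a function of the degree times $n^2$ (Mokhtarian et al., 2021). We next show that hidden variables rule out any bound of the form $f(\Delta,k)\,n^{O(1)}$. In particular, the exponent $\Theta(\Delta)$ of FCI+ is necessary.

**Theorem 13** *For each fixed $t\ge1$ and $n$ divisible by $5t$, learning MAGs of degree at most $3t+3$ whose skeleton has treewidth at most ten requires $\Omega(n^t)$ tests.*

**Proof** Let $n=5L$ and $L=tm$, and divide the positions $1,\dots,L$ into $t$ consecutive blocks of length $m$. The nodes are $b_i,f_i,g_i,s_i$ for $i\le L$, the nodes $e_i$ for $i<L$, and one more node $v$. The fixed edges are

- $b_i\leftrightarrow b_{i+1}$, $\ b_i\to e_i$, $\ e_i\to e_{i+1}$ and $e_i\leftrightarrow b_{i+1}$, whenever both ends exist;
- $f_i\leftrightarrow b_i$, $\ g_i\leftrightarrow b_i$, $\ s_i\leftrightarrow f_i$ and $s_i\to g_i$, for all $i$;
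- $f_i\to f_{i+1}$ and $g_{i+1}\to g_i$, whenever $i$ and $i+1$ are in the same block.

Let $\theta$ contain one position from each block, other than the first or the last. In $M_\theta$, the parents of $v$ are $e_{L-1}$, $b_L$, and the nodes $f_{i-1}$ and $g_{i+1}$ for $i\in\theta$. The spouses of $v$ are the nodes $s_i$ for $i\in\theta$.

The graph is acyclic and no spouse of a node is its ancestor, so it is ancestral. The degree of $v$ is $3t+2$, and all other degrees are at most six. The bags consisting of $v$ and the nodes of two consecutive positions form a tree decomposition of width ten.

*Maximality.* Consider an obstruction with ends $x$ and $y$. The node $v$ has no children, so it is not an inner node. If $v\notin\{x,y\}$, then both ends have a parent, and so they are $e$-, $f$- or $g$-nodes. The inner nodes are then $b$-nodes, which forces $x=e_i$ and $y=e_j$, say with $i<j$. But the last inner node $b_{j+1}$ is not an ancestor of $e_i$. If $y=v$, then the path ends with $f_i\leftrightarrow s_i\leftrightarrow v$ for some $i\in\theta$, and $s_i\in\mathrm{An}(x)$. Thus $x$ is a $g$-node, and $f_i\notin\mathrm{An}(x,v)$. Hence there is no obstruction.

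*The answers to the tests.* Consider a test $(x,Z,y)$ and put $X=Z\cup\{x,y\}$. If $v\notin X$, the answer does not depend on $\theta$. We claim that if $v\in X$, the answer is true for at most $2^t$ choices of $\theta$.

Let $D$ consist of the $b$-, $e$-, $f$- and $g$-nodes in $\mathrm{An}(v)$. This set contains all $b$-nodes and all parents of $v$, and it is connected by bidirected edges. Let $R$ consist of $v$ and its spouses. Every node outside $R$ is joined to a node of $D$ by an edge with an arrowhead at the latter. For a node $s_j$ in the block of $i\in\theta$, this edge is $s_j\leftrightarrow f_j$ if $j<i$, and $s_j\to g_j$ if $j>i$.

If $x,y\notin R$, a walk through $D$ without non-colliders is open. If $x,y\in R$, they are adjacent or the walk $x\leftrightarrow v\leftrightarrow y$ is open. So suppose that $x\notin R$, $y\in R$, and the test returns true.

There is a walk from $x$ through $D$ to any parent $p$ of $v$, then to $v$, and then to $y$ if $y\neq v$. Its only non-collider is $p$, and so $p\in Z$. For each $i\in\theta$, there is also a walk from $x$ to $y$ without non-colliders that passes through $D$ and $b_i\leftrightarrow f_i\leftrightarrow s_i\leftrightarrow v$. Hence $f_i$ or $s_i$ is outside $\mathrm{An}(X)$. It follows that $f_{i-1}$ is the last $f$-node of its block in $X$, or $g_{i+1}$ is the first $g$-node of its block in $X$. This leaves at most two values of $i$ per block, which proves the claim.

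*Counting.* Fix the random bits of an algorithm that makes at most $q$ tests, and answer false to every test involving $v$. This run is consistent with all but $q2^t$ choices of $\theta$, and its output is correct for at most one. For a uniformly random $\theta$, the success probability is at most $(q2^t+1)/(m-2)^t$. Therefore $q=\Omega(n^t)$. ■

### 4.2 Size of the Conditioning Sets

**Theorem 14** *For $n=3m+2$, there are two MAGs with different skeletons and at most two parents per node that agree on all tests with fewer than $m$ conditioning nodes.*

**Proof** Let $M$ consist of the paths $u\leftrightarrow a_i\leftarrow z_i\to b_i\leftrightarrow v$ for $i=1,\dots,m$, together with $a_1\to\dots\to a_m\to v$ and $b_1\to\dots\to b_m\to u$. Obtain $M'$ by adding $u\leftrightarrow v$. Both graphs are ancestral. An obstruction would have $u$ or $v$ as an inner node, but these nodes have no children. So both graphs are maximal.

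Let $|Z|<m$, and choose $z_i\notin Z$. Every walk that is open in $M$ is open in $M'$. If an open walk in $M'$ uses the edge $u\leftrightarrow v$, replace that edge by the path through $z_i$. All nodes lie in $\mathrm{An}(u,v)$, so the new walk is open in $M$. ■

## 5. Small Tests for Gaussian Models

For Gaussian data, we can get around Theorem 14 by giving the two tested variables separate conditioning sets.

Let $M$ be a MAG without undirected edges and with at most $d$ parents per node. Its Gaussian model (Richardson and Spirtes, 2002) is

$$X_v=\sum_{p\in\mathrm{pa}(v)}\beta_{vp}X_p+\varepsilon_v .$$

Here $\varepsilon$ is a centered Gaussian vector whose covariance matrix is positive definite and has off-diagonal zeros except between spouses. For almost all parameter values, the distribution is faithful to $M$.

Let $r(x\mid P)$ be the residual of the linear regression of $X_x$ on $X_P$. A *query* consists of nodes $x,z$ and sets $P,Q\subseteq N\setminus\{x,z\}$ of size at most $d$. Its *value* is the correlation of $r(x\mid P)$ and $r(z\mid Q)$. This statistic is known as a bipartial correlation (Timm and Carlson, 1976). We accept a query if its value is zero.

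The orientation rules use separators only to decide whether $y$ is a collider on a path $x,q_1,\dots,q_m,y,z$, where $x$ and $z$ are non-adjacent and each $q_i$ is both a collider and a parent of $z$ (Zhang, 2008). For $m=0$ this is an unshielded triple, and for $m\ge1$ it is a discriminating path. We make all decisions as follows.

1. Declare $x$ and $z$ non-adjacent if and only if some query for them is accepted.
2. If $m=0$, take any accepted query for $x,z$. Declare $y$ a non-collider if and only if $y\in P\cup Q$.
3. If $m\geq1$, take an accepted query with $q_1\notin P$ and $q_1,\dots,q_m\in Q$. Declare $y$ a non-collider if and only if $y\in Q$.

Call a query *misleading* if its use in one of these rules would give a wrong decision. Let $\lambda$ be the smallest absolute value of a misleading query.

**Lemma 15** *If $x$ and $z$ are non-adjacent, then the query with $P=\mathrm{pa}(x)$ and $Q=\mathrm{pa}(z)$ has value zero and meets the requirement of rule 3. For almost all parameter values, $\lambda>0$.*

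**Proof** The parents of $x$ are linear combinations of the errors of proper ancestors of $x$. By (A1), these errors are uncorrelated with $\varepsilon_x$. Hence $r(x\mid\mathrm{pa}(x))=\varepsilon_x$, as observed by Richardson and Spirtes (2002), and the value of the query is zero. The requirement of rule 3 holds because $q_1$ is a collider and every $q_i$ is a parent of $z$.

The covariance of two residuals is a rational function of the parameters. So it suffices to make each misleading query nonzero for one choice of parameters. For rule 1, set the parameters of all edges to zero except for the edge between $x$ and $z$. The residuals are then $X_x$ and $X_z$, which are correlated.

For rules 2 and 3, keep only the edges of the path, with faithful parameters. Regressors outside the path then have no effect. In rule 2, the covariance of the residuals is $\mathrm{Cov}(X_x,X_z\mid X_y)$ if $y\in P\cup Q$, and $\mathrm{Cov}(X_x,X_z)$ otherwise. It vanishes only if the decision is right.

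In rule 3, the only other variable correlated with $X_x$ is $X_{q_1}$, and so $r(x\mid P)=X_x$. The covariance of the residuals is then $\mathrm{Cov}(X_x,X_z\mid X_Q)$. As $Q$ contains every $q_i$, this vanishes only if $y$ is a non-collider in $Q$ or a collider outside $Q$. ■

It remains to bound the sample size. With $O((d\log n+\log(1/\delta))/\eta^2)$ samples, the following holds with probability at least $1-\delta$. On every set of at most $2d+2$ variables, the empirical covariance matrix lies between $1-\eta$ and $1+\eta$ times the true one in the semidefinite order (Vershynin, 2018, Theorem 4.6.1, and a union bound).

Let $r$ be a true residual, and let $r'$ be the residual formed with the empirical regression coefficients. Write $\|\cdot\|$ for the true standard deviation. The difference $r'-r$ is a combination of the regressors. It is therefore uncorrelated with $r$, and empirically uncorrelated with $r'$. Hence

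$$(1-\eta)\|r'-r\|^2\le\bigl|\widehat{\mathrm{Cov}}(r,r'-r)\bigr|\le\eta\,\|r\|\,\|r'-r\|.$$

So $\|r'-r\|=O(\eta)\|r\|$, and every query value is estimated within $O(\eta)$. Take $\eta$ to be a small constant times $\lambda$, and accept the queries whose estimates are below $\lambda/2$ in absolute value. Then the queries of Lemma 15 are accepted, and no misleading query is.

**Theorem 16** *Let $M$ be a MAG without undirected edges and with at most $d\geq1$ parents per node. For almost all Gaussian parameters, its PAG can be learned with $O(n^{2d+2})$ queries, each involving at most $2d+2$ variables. Given $\lambda$, a sample of size $O((d\log n+\log(1/\delta))/\lambda^2)$ suffices with probability at least $1-\delta$.*

## 6. Discussion

To our knowledge, Theorem 8 is the first polynomial bound for learning the full equivalence class that allows an arbitrary bidirected part and assumes nothing about the sizes of the separators. Talvitie and Parviainen (2020) identified the unsuccessful search for separators as the bottleneck of their algorithm. Theorems 11–13 show that, with hidden variables, no algorithm based on conditional independence tests can avoid such a search.

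The results have limitations. The parameters $d$, $k$ and $\mu$ must be given; if they are too small, the algorithms of Section 3 may leave extra edges, but they never remove a true one. A parent in a MAG may be an indirect cause that is confounded with its effect, so $d$ can exceed the number of direct causes. Theorem 16 requires parameters that are generic in the model of the MAG, and a particular hidden structure may violate this. Finally, we do not know whether the exponent in Theorem 10 can be reduced to $O(k+\mu)$.
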